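# Exact reconstruction error and parameter choice for power-regularized image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The denoising formulation with regularization function $|\nabla u|^s/s$, for fixed $1<s<2$, is analysed on a periodic $n\times n$ grid with independent Gaussian noise of fixed variance. The true image is any bounded function of bounded variation that has jumps. For regularization parameters $n^{-s}\ll g\ll1$, the mean square error is shown to be asymptotic to the sum of an explicit edge term and an explicit noise term. The smallest error over all $g>0$ is asymptotic to an explicit constant times $n^{-s/(2s-1)}(\log n)^{(2-s)/(4s-2)}$, and the best $g$ is identified. The parameter given by the classical noise constraint is proved to lose a factor of order $(\log n)^{(s-1)/(2s-1)}$. The proofs rest on a multiscale construction of approximate solutions and on a sensitivity estimate for the degenerate optimality system.

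## 1. Introduction

The purpose of this paper is to determine how accurately an image with edges is restored from noisy data when the regularization function is $|\nabla u|^s/s$, $1<s<2$, and how the regularization parameter $g$ should then be chosen. Formulations of this kind [1, 2] are strictly convex and differentiable. They lie between the bounded variation (BV) formulation [3, 4], which keeps edges but produces staircases, and quadratic smoothing, which blurs edges.

Kärkkäinen, Majava and Mäkelä [5] compared these and other simple convex formulations numerically. In one-dimensional tests they found that the smearing of jumps dominates the error for $s>1$, and that the best $g$ decreases as $s$ grows. They pointed out that this does not fit the usual reading of $1/g$ as the multiplier of a noise constraint. They also examined how the error and the best $g$ depend on the mesh and on the noise.

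Here these questions are answered asymptotically for two-dimensional images. We take a periodic $n\times n$ grid, independent Gaussian noise of fixed standard deviation $\eta$, a fixed $s\in(1,2)$, and any bounded BV image $f$ whose jump set $J_f$ has positive length. Theorem 6.1 shows that for $n^{-s}\ll g\ll1$ the mean square error is asymptotic to

$$\beta\,g^{1/s}\int_{J_f}|f^+-f^-|^{3-2/s}\,\mathrm d\mathcal H^1+\frac{\alpha\eta^2}{4\pi L^2}.\tag{1}$$

The constants $\alpha,\beta$ are explicit and depend only on $s$. The number $L$, defined in (3), is the scale in pixels over which the noise is averaged. Theorem 6.2 gives the smallest attainable error and the best $g$, with exact constants. Theorem 6.3 gives the error of the noise-constrained formulation, which is larger by an unbounded factor.

For the anisotropic BV formulation, the error is known to be at most of order $n^{-1}$ up to logarithms [6]. This order is minimax [7], and faster rates hold for axis-parallel edges [8, 9]. Those results are bounds up to constant or logarithmic factors. We know of no published formula like (1) for a nonquadratic gradient regularizer in two dimensions.

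The main difficulty is the noise term. Near the best $g$, the gradient of the reconstruction away from the edges is dominated by noise, so the problem cannot be linearized about the true image. The closest earlier work comes from random matching, which was reduced in [10] to a nonlinear Poisson equation with a random source. Armegioiu, Goldman, Grotto and Trevisan [11] found the leading order of its energy through a martingale problem and a parabolic Monge–Ampère flow; see [12] for the endpoint $s=1$. We use the same flow, and formula (25) below is a lattice version of their energy asymptotics.

The leading order of the energy does not determine the error, however. The energy is spread over about $\log L$ octaves, whereas the error is carried by the few coarsest ones. We must therefore resolve a fraction $o(1/\log L)$ of the energy, for an equation that is not uniformly elliptic. Our scale-by-scale construction is in the spirit of the work [13, 14] on linear equations. The use of higher integrability to exchange homogenization and linearization follows an idea from the uniformly elliptic theory [15].

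The paper proceeds as follows. The formulation is described in section 2, and the effective regularization functions in section 3. Approximate solutions for pure noise are constructed in section 4, and their sensitivity is analysed in section 5. Section 6 contains the error formula, the choice of $g$ and the conclusions.

## 2. Description of the formulation

Let $\Omega$ be the unit square with periodic boundary conditions, divided into $n\times n$ pixels of side $h=1/n$. We write $\langle\cdot\rangle$ for the mean over the pixels, $(u,v)=\langle u\cdot v\rangle$ and $\|u\|^2=(u,u)$. The backward difference approximation of the gradient is $D$, and $D^T$ is its adjoint. The data are $z=f_h+\eta\xi$, where $f_h$ consists of the pixel averages of $f$ and $\xi$ has independent standard normal entries. The reconstruction $u_g$ minimizes

$$\mathcal J(u)=\tfrac12\|u-z\|^2+\frac gs\langle|Du|^s\rangle,\tag{2}$$

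and the error of $u$ is $e(u)=\|u-f_h\|$. Apart from the boundary conditions, this is formulation (7) of [5] with the optional quadratic term omitted.

Throughout, $1<s<2$ is fixed and $r=s/(s-1)>2$. Define $L=L(g)>1$ by

$$g=h^sL^{2(s-1)}\Big(\frac{\eta^2\log L}{4\pi}\Big)^{1-s/2}.\tag{3}$$

Let $\gamma$ be the solution, analytic at $0$, of

$$4x\gamma'=x(r-1-\gamma^2)-2\gamma(\gamma^2-1),\qquad\gamma(0)=1.\tag{4}$$

Its existence on $[0,\infty)$ is shown in section 3. The constants in (1) are

$$\alpha=2^{r/2-1}\exp\Big(\frac r2\int_0^\infty\Big(\frac1{x+2}-\frac1{x+2\gamma(x)}\Big)\mathrm dx\Big),\qquad\beta=\frac{2^{3/s-2}}{r^{1/s}(3-2/s)}.\tag{5}$$

For $p,q\in\mathbb R^2$, put $\psi(p)=|p|^s/s$, $F(q)=|q|^r/r$, $V(q)=|q|^{r/2-1}q$ and
$$\Gamma(q,p)=F(q)+\psi(p)-p\cdot q\ge0.$$
We use the standard equivalences [16]

$$|V(q)-V(q')|^2\asymp(|q|+|q'|)^{r-2}|q-q'|^2\asymp\Gamma(q,\nabla F(q'))\asymp(q-q')\cdot(\nabla F(q)-\nabla F(q')).\tag{6}$$

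Since $\nabla\psi$ is Hölder continuous of order $s-1$, we also have

$$\Gamma(\nabla\psi(p),p+p')\le C|p'|^s.\tag{7}$$

The optimality condition for (2) is $u_g+gD^Tq_g=z$, where $q_g=\nabla\psi(Du_g)$ is called the flux. The duality gap of an arbitrary pair $(u,q)$ is

$$\mathcal G(u,q;z)=\tfrac12\|u+gD^Tq-z\|^2+g\langle\Gamma(q,Du)\rangle.\tag{8}$$

Expanding the square gives the classical identity (cf [17])

$$\mathcal G=\tfrac12\|u-u_g\|^2+g\langle\Gamma(q_g,Du)\rangle+\tfrac12\|gD^T(q-q_g)\|^2+g\langle\Gamma(q,Du_g)\rangle.\tag{9}$$

Its first two terms add up to $\mathcal J(u)-\mathcal J(u_g)$. Finally, the dual value

$$\mathcal E(z)=\tfrac12\|z\|^2-\min\mathcal J=\min_q\Big\{\tfrac12\|z-gD^Tq\|^2+g\langle F(q)\rangle\Big\}=\tfrac12\|u_g\|^2+\frac gr\langle|Du_g|^s\rangle\tag{10}$$

is nonincreasing in $g$ and convex in $z$. Its gradient is the odd, nonexpansive map $z\mapsto u_g$.

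## 3. Effective regularization functions

Fine-scale noise changes the regularization function seen at coarser scales. As in [11], the change is described by the flow

$$\partial_tF_t=\sqrt{\det\nabla^2F_t},\qquad F_0=F.\tag{11}$$

We need pointwise estimates for its self-similar solution. Write
$$R=(|q|^2+t)^{1/2},\qquad A=\nabla^2F_t(q),\qquad H=\sqrt{\det A},\qquad B=HA^{-1}.$$

**Lemma 3.1.** *Problem (11) has a radial solution, smooth for $t>0$, with $\nabla^2F_1(0)=\alpha I$, $rF_1(0)=2\alpha$ and $F_t\asymp R^r$. The eigenvalues of $A$ are comparable to $R^{r-2}$, and their ratio is at most $r-1$. If $X(t,\cdot)$ is the inverse of $\nabla F_t$, then for all $k,m\ge0$*

$$|\partial_t^k\nabla^mF_t|\le C_{k,m}R^{r-m-2k},\qquad|\partial_t^k\nabla_p^mX|\le C_{k,m}R^{1-m(r-1)-2k},\tag{12}$$

$$\partial_tX=\tfrac12HA:\nabla_p^2X,\qquad|X(t,p)-\nabla\psi(p)|\le C\sqrt t.\tag{13}$$

*In the statements on $X$, the quantities $R,A,H$ are evaluated at $q=X(t,p)$. Both $\Theta=F_t$ and $\Theta=H$ satisfy $\partial_t\Theta=\frac12B:\nabla^2\Theta$.*

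**Proof.** Equation (4) has the form $x\gamma'=\Psi(x,\gamma)$, where $\Psi$ is analytic, $\Psi(0,1)=0$, and $\partial_\gamma\Psi(0,1)=-1$ is not a positive integer. By the Briot–Bouquet theorem [18], it has a unique analytic solution near $0$. We have $\gamma'(0)=(r-2)/8>0$. For $x>0$, the right-hand side of (4) is positive at $\gamma=1$ and negative at $\gamma=\sqrt{r-1}$. Hence the solution is global and stays between these values.

For $x\ge1$, the function $y=\sqrt{r-1}-\gamma$ satisfies $4y'=-(\sqrt{r-1}+\gamma)y+O(1/x)$, so $y=O(1/x)$. Differentiating $k$ times gives, inductively,
$$4(\gamma^{(k)})'=-(2\gamma+O(1/x))\gamma^{(k)}+O(x^{-k-1}),$$
and thus $\gamma^{(k)}=O(x^{-k-1})$.

Define $\Phi$ by $\Phi(0)=2\alpha/r$ and $\Phi'/\Phi=r/(2x+4\gamma)$. Then $\Phi\sim x^{r/2}/r$ at infinity by (5). Also $\Phi'\asymp(1+x)^{r/2-1}$ and $\Phi^{(k)}=O((1+x)^{r/2-k})$. Equation (4) says that $1+2x\Phi''/\Phi'=\gamma^2$.

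Put $F_t(q)=t^{r/2}\Phi(|q|^2/t)$. Its Hessian has the eigenvalues $2t^{r/2-1}\Phi'$ and $2\gamma^2t^{r/2-1}\Phi'$, while
$$\partial_tF_t=t^{r/2-1}\big(\tfrac r2\Phi-x\Phi'\big)=2\gamma t^{r/2-1}\Phi'.$$
This proves (11) and the assertions on $F_t$. The equation for $H=\partial_tF_t$ follows by differentiating (11) in $t$.

By homogeneity, it suffices to check the bounds on $X$ at points with $R=1$. There they follow from the inverse function theorem. The convex conjugate $\psi_t$ of $F_t$ satisfies $\partial_t\psi_t=-(\det\nabla^2\psi_t)^{-1/2}$. Differentiating in $p$ gives the equation for $X=\nabla\psi_t$. Finally, $|\partial_tX|\le Ct^{-1/2}$, and $\nabla F_t\to\nabla F$ locally uniformly as $t\to0$. This gives the last estimate. □

By (12), $R$ varies slowly: changing $p$ by $o(R^{r-1})$ and $t$ by $o(R^2)$ multiplies $R$ by $1+o(1)$.

## 4. Multiscale construction: description and error analysis

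### 4.1. Scaling

In sections 4 and 5 we take $f=0$ and let $L\to\infty$. We assume that $\ell=n/L\ge\ell_0$ for a fixed $\ell_0>0$. Lengths are measured in units of $L$ pixels. Thus the mesh size is $1/L$, the torus has side $\ell$, and $D$ is the difference quotient for this mesh. The field $\zeta=L\xi$ is white noise of unit intensity.

Put $\kappa=(4\pi/\log L)^{1/2}$. By (3), $v=L\kappa u_g/\eta$ solves

$$v+D^T\sigma=y,\qquad Dv=\nabla F(\sigma)\tag{14}$$

with $y=\kappa\zeta$. Formulae (8)–(10) apply to (14) with $g=1$. The frequencies $k$ lie in $(2\pi/\ell)\mathbb Z^2\cap(-\pi L,\pi L]^2$. The symbol $d(k)$ of $D$ satisfies $|d(k)|\asymp|k|$ and $d(k)=\mathrm ik+O(|k|^2/L)$.

Let $0<\nu\le1/7$, to be fixed in section 5, and put

$$\Lambda=\log\log L,\qquad t_*=\kappa^{2-2\nu},\qquad\theta=\kappa^{1-3\nu}.\tag{15}$$

Fix $K\ge1$. Let $\zeta^<$ be the part of $\zeta$ with $|k|\le K$, and put
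$$\zeta^>=\zeta-\zeta^<,\qquad\bar v=(I+\alpha^{-1}D^TD)^{-1}\zeta^<.$$
We denote by $(v^\vartheta,\sigma^\vartheta)$ the solution of (14) for $y=\kappa\zeta^>+\vartheta\zeta^<$. The case of interest is $\vartheta=\kappa$. It will be reached by interpolation between $\vartheta=0$ and $\vartheta=\theta$.

The notation $a\preceq b$ means that $a\le C\Lambda^Cb$ for large $L$. Here $C$ may depend on $s,\ell_0,K,\nu$ and the order of a moment, but not on $n$, $L$, the pixel or the step number.

### 4.2. Description of the construction

Let $K_j=2^j/\kappa$, and let $J$ be the largest integer with $K_J\le\kappa L$. For $0\le j<J$, let $\zeta_j$ be the part of $\zeta$ with $K_j\le|k|<K_{j+1}$. Put
$$\tau=\frac{\kappa^2\log2}{4\pi},\qquad t_j=t_*+(J-j)\tau,\qquad\delta_j=\frac\kappa{\sqrt{t_j}}.$$
Then $t_0=1+O(t_*)$, $\kappa/2\le\delta_j\le\kappa^\nu$ and $\sum_j\delta_j^2\le C\Lambda$. We write $\mathbb E_j$ and $\|\cdot\|_{j,p}$ for the expectation and the $L^p$ norm conditional on $\zeta^<,\zeta_0,\dots,\zeta_{j-1}$.

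For a constant positive definite matrix $A$, let $\phi_j(A,\cdot)$ be the mean-zero solution of $D^TA^{-1}D\phi_j=\kappa\zeta_j$. Put $M_j(A,\cdot)=A^{-1}D\phi_j(A,\cdot)$. The field $M_j(A,\cdot)-M_j(I,\cdot)$ has zero mean and zero divergence. It therefore equals $D^\perp\chi_j(A,\cdot)$ for a mean-zero scalar field $\chi_j$, where $D^\perp=(D_2^T,-D_1^T)$ and $D^TD^\perp=0$. In $A$, the field $\phi_j$ is homogeneous of degree one, and $M_j,\chi_j$ are homogeneous of degree zero.

Let $\mathcal K=\{A:I/r\le A\le I\}$. For $A\in\mathcal K$, replacing $d(k)$ by $\mathrm ik$ and the Fourier sum by an integral causes relative errors $O(\kappa)$. Hence

$$\mathbb E\,M_j\otimes M_j=\frac{\kappa^2}{4\pi^2}\int_{K_j\le|k|<2K_j}\frac{A^{-1}k\otimes A^{-1}k}{(k\cdot A^{-1}k)^2}\,\mathrm dk+O(\kappa^3)=\tau\sqrt{\det A}\,A^{-1}+O(\kappa^3).\tag{16}$$

The integral is computed by substituting $k=A^{1/2}k'$ and using polar coordinates.

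To control the size of these fields, put
$$Y_j(y)=\kappa^{-1}\sup\big\{K_j^{1-m}|\partial_A^iD^m(\phi_j,\chi_j)(A,x)|:\ A\in\mathcal K,\ |x-y|\le2/K_j,\ i\le1,\ m\le2\big\}.$$
Let $\bar Y_j(y)$ be the same supremum with radius $4/K_j$. Regard the fields as trigonometric polynomials in $x$. After the normalization above, all their derivatives in $(A,K_jx)$ are Gaussian with bounded variance. The Sobolev embedding in these variables gives $(\mathbb E\bar Y_j^p)^{1/p}\le C\sqrt p$. Thus $\mathbb P(\bar Y_j>\Lambda)\le C\mathrm e^{-c\Lambda^2}$, which is smaller than every power of $\kappa$.

Choose weights $\omega_j\ge0$, supported in $|x|\le1/K_j$, with $\sum\omega_j=1$ and $\sum|D^m\omega_j|\le CK_j^m$ for $m\le2$. Let $\omega$ be such weights for the radius $\ell_0/10$. Let $Y(y)$ be the maximum of $|D^m\bar v|$, $m\le2$, within distance $\ell_0/5$ of $y$. It obeys a tail bound of the same form.

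The following algorithm is used only in the proofs.

**Algorithm 4.1.** Let $\vartheta\in\{0,\theta\}$.

*Step 1.* Set $j=0$, $\sigma_0=\vartheta D\bar v/\alpha$ and $v_0(x)=\vartheta\bar v(x)\sum_y\omega(x-y)1_{\{Y(y)\le\Lambda\}}$.

*Step 2.* Set $P_j=Dv_j$ and $X_j=X(t_j,P_j)$. Let $R_j,A_j,H_j,B_j$ be the values of $R,A,H,B$ at $(t_j,X_j)$. If $j=J$, stop.

*Step 3.* With $\mathcal S_j[\varphi](x)=\sum_y\omega_j(x-y)1_{\{Y_j(y)\le\Lambda\}}\varphi(A_j(y),x)$, set
$$v_{j+1}=v_j+\mathcal S_j[\phi_j],\qquad\sigma_{j+1}=\sigma_j+M_j(I,\cdot)+D^\perp\mathcal S_j[\chi_j].$$
Increase $j$ by one and return to step 2.

The coefficients are computed from the actual gradient $P_j$. The errors therefore accumulate only in the flux, where the degeneracy of $F$ does not amplify them.

### 4.3. Error analysis

We write $\Delta$ for the increment from step $j$ to step $j+1$, and often omit the index $j$.

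**Lemma 4.1.** *At every pixel $x$, with $M=M_j(A_j(x),x)$ and any $p<\infty$,*

$$|\Delta X|+R^{2-r}|\Delta P|\preceq\kappa,\tag{17}$$
$$\|\Delta X-M\|_{j,p}+\|\Delta\sigma-M\|_{j,p}+R^{2-r}\|\Delta P-AM\|_{j,p}\preceq\kappa\delta_j,\tag{18}$$
$$\mathbb E_j\Delta P=\mathbb E_j\Delta\sigma=0,\qquad|\mathbb E_j\Delta X|\preceq\kappa\delta_j^2,\qquad|\mathbb E_j\,\Delta X\otimes\Delta X-\tau B|\preceq\kappa^2\delta_j.\tag{19}$$

**Proof.** We first show by induction that, everywhere,

$$|DP_j|\le C_1\Lambda\kappa K_jR_j^{r-2}.\tag{20}$$

This holds for $j=0$, since $|DP_0|\le C\theta\Lambda$ and $\kappa K_0=1$. Assume (20). Follow a grid path of length $O(1/K_j)$ and use (12) and $\kappa/R\le\kappa^\nu$. For $|y-x|\le2/K_j$ this gives
$$R_j(y)=(1+o(1))R_j(x),\qquad|A_j(y)-A_j(x)|\preceq\delta_jR_j(x)^{r-2}.$$
The cut-off in $\mathcal S_j$ and the discrete product rule now yield
$$|\Delta P|+K_j^{-1}|D\Delta P|\le C\Lambda\kappa R_j^{r-2},$$
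with $C$ independent of $C_1$. Hence $R_{j+1}=(1+o(1))R_j$, and (17) holds. Since $K_{j+1}=2K_j$, (20) follows for $j+1$ if $C_1\ge2C$.

The increments $\Delta P$ and $\Delta\sigma$ are odd in $\zeta_j$, so their conditional means vanish. If $\bar Y_j(x)\le\Lambda$, all the relevant cut-offs equal one. Then $\Delta P(x)-AM$ is the difference quotient, at $x'=x$, of
$$x'\mapsto\sum_y\omega_j(x'-y)\big[\phi_j(A_j(y),x')-\phi_j(A_j(x),x')\big].$$
Its size is at most $C\kappa\Lambda\max_y|A_j(y)-A_j(x)|\preceq\kappa\delta_jR^{r-2}$. On the complementary event, $|\Delta P-AM|\le C\kappa R^{r-2}(\Lambda+\bar Y_j(x))$, which is negligible in $L^p$ by the tail bound. The same argument for $\chi_j$, whose degree is zero, gives the estimate of $\Delta\sigma-M$.

Taylor's formula, (12) and (17) give
$$\Delta X=A^{-1}\Delta P+\big(\tfrac12\nabla_p^2X[\Delta P,\Delta P]-\tau\partial_tX\big)+O(\Lambda^C\kappa\delta_j^2).$$
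The bracket has size $\preceq\kappa^2/R\le\kappa\delta_j$, which completes (18). By (16) and (18),
$$|\mathbb E_j\,\Delta P\otimes\Delta P-\tau HA|\preceq\kappa^2\delta_jR^{2r-4}.$$
By (13), the conditional mean of the bracket therefore has size $\preceq\kappa^2\delta_j/R\le\kappa\delta_j^2$. The last estimate in (19) also follows from (16) and (18). □

**Proposition 4.1.** *For $\vartheta\in\{0,\theta\}$, every moment of $X_j$ is uniformly bounded, and*

$$\mathbb E\|v^\vartheta-\vartheta\bar v\|^2+\mathbb E\|V(\sigma^\vartheta)-V(X_J)\|^2\preceq t_*.\tag{21}$$

**Proof.** In this proof, $L^p$ norms refer to the noise, at a fixed pixel. We have $\nabla_pX(t_0,0)=\alpha^{-1}I+O(t_*)$, and the cut-off in step 1 is active only with negligible probability. Hence $\|\sigma_0-X_0\|_{L^p}\preceq\theta^2\le\kappa$. Burkholder's inequality and lemma 4.1 give
$$\|\sigma_j-X_j\|_{L^p}\preceq\kappa+\kappa\Big(\sum_i\delta_i^2\Big)^{1/2}+\kappa\sum_i\delta_i^2\preceq\kappa.$$
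The martingale $\sigma_j$ has $O(\kappa^{-2})$ increments of $L^p$ norm $O(\kappa)$. Thus $\sigma_j$ and $X_j$ have bounded moments. Since $|\Delta v|\preceq\kappa R_j^{r-2}/K_j$, it follows that $\|v_J-\vartheta\bar v\|_{L^2}\preceq\kappa$.

The frequencies not yet treated are collected in
$$w=\kappa(I+D^TD)^{-1}\Big(\zeta^>-\sum_j\zeta_j\Big).$$
They fill $O(\Lambda)$ octaves, so $w$ and $Dw$ have $L^p$ norms $\preceq\kappa$. Put $\tilde\sigma=\sigma_J+Dw$. Then
$$v_J+D^T\tilde\sigma-(\kappa\zeta^>+\vartheta\zeta^<)=v_J-\vartheta\bar v-w.$$
By (13), the three vectors $\tilde\sigma$, $X_J$ and $\nabla\psi(P_J)$ differ by $\preceq\sqrt{t_*}$ in every $L^p$. By (6), the expected gap of $(v_J,\tilde\sigma)$ is therefore $\preceq t_*$. Now (9) and (6) give (21). □

## 5. Sensitivity analysis

The accuracy $t_*\gg\kappa^2$ in (21) is too low to resolve $v^\kappa$, whose squared norm is of order $\kappa^2$. To gain accuracy, we show that the change from $\vartheta=0$ to $\vartheta=\theta$ is almost linear. This requires that little of its energy lies near the degenerate points of $F$.

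### 5.1. Moment estimates

Fix a pixel. Unprimed quantities refer to algorithm 4.1 with $\vartheta=0$, and primed ones to $\vartheta=\theta$. We consider positive adapted sequences $Z_j$ whose relative increments $U_j=\Delta Z/Z_j$ satisfy

$$|U_j|\preceq\kappa^\nu,\qquad|\mathbb E_jU_j|\preceq\kappa^\nu\delta_j^2,\qquad\|U_j\|_{j,2}-C_0\kappa/R_j\preceq\kappa^\nu\delta_j.\tag{22}$$

Both $H_j$ and $F_{t_j}(X_j)$ satisfy (22), with $C_0$ depending only on $s$. Indeed, for either function $\Theta$, Taylor's formula, (12) and (17) give
$$\Delta\Theta=\nabla\Theta\cdot\Delta X+\tfrac12\nabla^2\Theta[\Delta X,\Delta X]-\tau\partial_t\Theta+O(\Lambda^C\delta_j^3\Theta).$$
We then use (19), the equation $\partial_t\Theta=\frac12B:\nabla^2\Theta$, and $\|\Delta X\|_{j,2}\le C\kappa$.

**Lemma 5.1.** *There is $\mu\in(0,1)$, depending only on $s$ and $C_0$, such that (22) implies $\mathbb E_0Z_J^m\le3Z_0^m$ for $m\in\{1+\mu,-\mu\}$ and large $L$.*

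**Proof.** Put $x=|q|^2/t$ and, for a constant $b>0$,
$$W(t,q)=2-\mathrm e^{-b/(1+x)},\qquad w=b(1+x)^{-2}\mathrm e^{-b/(1+x)}.$$
The matrix $B$ is uniformly positive definite and bounded, and $\operatorname{tr}B\ge2$. For any given $C_2$, direct differentiation yields
$$-\partial_tW+\tfrac12B:\nabla^2W+C_2\frac{|\nabla W|}R\le-\frac wt\Big(x+2+\frac{cbx}{(1+x)^2}-C\sqrt{\frac x{1+x}}\Big),$$
where $c,C$ do not depend on $b$. The bracket is at least $(1+x)/2$ for small $x$ and for large $x$, whatever $b$ is. For large $b$, the same holds on the remaining compact interval. The right-hand side is then at most $-c_1/R^2$, where $c_1=b\mathrm e^{-b}/2$.

Let $W_j=W(t_j,X_j)\in[1,2]$. Expand $(1+U_j)^mW_{j+1}$ to second order. We use $|\partial_t^k\nabla^iW|\le Ct^{-k-i/2}$, together with (17), (19), (22) and $m(m-1)=\mu(1+\mu)$. For constants $C_2,C_3$ depending only on $s$ and $C_0$, we obtain
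$$\mathbb E_j[(1+U_j)^mW_{j+1}]-W_j\le\tau\Big(-\partial_tW+\tfrac12B:\nabla^2W+C_2\frac{|\nabla W|}R+\frac{C_3\mu}{R^2}\Big)+C\Lambda^C\kappa^\nu\delta_j^2.$$
The term with $C_2$ bounds $m\,\mathbb E_j[U_j\nabla W\cdot\Delta X]$.

Choose $b$ for this $C_2$, and then $\mu\le c_1/C_3$. The sequence $Z_j^mW_j$ is then a supermartingale up to the factors $1+C\Lambda^C\kappa^\nu\delta_j^2$. The product of these factors tends to one. □

**Lemma 5.2.** *Let $N_j=(X_j'-X_j)\cdot(P_j'-P_j)$. There is $c_0>0$, depending only on $s$, such that for every fixed $c>0$*

$$\mathbb EN_J\preceq\theta^2,\qquad\mathbb E\big[N_J;\ N_J\ge c\kappa^{2\nu}|X_J|^r\big]\preceq\theta^{2+c_0}.\tag{23}$$

**Proof.** Put $d=|X'-X|$, $\bar R=\max(R,R')$ and $Z=N+t_*H$. Lemma 3.1 gives
$$N\asymp\bar R^{r-2}d^2,\qquad|P'-P|\le C\bar R^{r-2}d,\qquad|A'-A|\le C\bar R^{r-3}d.$$
Moreover, $Z\asymp\bar R^{r-2}(d+\sqrt{t_*})^2$, because $R<\bar R/2$ implies $d\ge\bar R/2\ge\sqrt{t_*}/2$.

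We verify (22) for $Z$. With $a=\Delta X'-\Delta X$ and $b=\Delta P'-\Delta P$,
$$\Delta N=a\cdot(P'-P)+(X'-X)\cdot b+a\cdot b.$$
Since $\kappa=\kappa^\nu\sqrt{t_*}$, (17) gives $|\Delta N|\preceq\kappa^\nu Z$. Homogeneity and smooth dependence on $A$ give
$$\|M'-M\|_{j,2}+\bar R^{2-r}\|A'M'-AM\|_{j,2}\le C\kappa d/\bar R,$$
where $C$ depends only on $s$. Together with (17) and (18), this yields
$$\|\Delta N\|_{j,2}/Z-C\kappa/\bar R\preceq\kappa^\nu\delta_j.$$

For constant matrices $A,A'$, the field $M'-M$ has zero divergence and $A'M'-AM$ is a gradient. Stationarity and summation by parts therefore give
$$\mathbb E_j\,(M'-M)\cdot(A'M'-AM)=0.$$
By (18) and (19), the remaining contributions to $\mathbb E_j\Delta N$ have size
$$\preceq\kappa\delta_j^2\bar R^{r-2}(d+\kappa)\preceq\kappa^\nu\delta_j^2Z.$$
Since $H$ satisfies (22), so does $Z$.

We have $Z_0\preceq\theta^2$ and $H_0\asymp1$. Lemma 5.1 thus gives
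$$\mathbb EN_J^{1+\mu}\preceq\theta^{2+2\mu},\qquad\mathbb EH_J^{-\mu}\le C.$$
The first estimate in (23) follows. For the second, note that $\kappa^{2\nu}\ge\theta^{1/2}$. If $|X_J|^r\ge\theta^{1/2}$, the event in (23) implies $N_J\ge c\theta$, and this case contributes $\preceq\theta^{2+\mu}$. Otherwise $H_J\le C\theta^{(r-2)/(2r)}$, which has probability at most $C\theta^{\mu(r-2)/(2r)}$. Hölder's inequality gives (23) with $c_0=\mu^2(r-2)/(4r)$. □

We now fix $\nu$ so small that $(1-3\nu)(1+c_0)\ge1+\nu$.

### 5.2. Response to the coarse scales

**Proposition 5.1.** $\ \mathbb E\|v^\kappa-v^0-\kappa\bar v\|^2\preceq\kappa^{2+\nu}$.

**Proof.** Put $\lambda=\kappa/\theta=\kappa^{3\nu}$ and $\rho=\kappa^\nu$. The pair
$$(\hat v,\hat\sigma)=(1-\lambda)(v^0,\sigma^0)+\lambda(v^\theta,\sigma^\theta)$$
satisfies the first equation in (14) for $y=\kappa\zeta$. Its gap is therefore $\langle\Gamma(\hat\sigma,D\hat v)\rangle$.

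Let $Q=|V(\sigma^\theta)-V(\sigma^0)|$. Convexity of $F$ and $\psi$ gives, at every pixel,
$$\Gamma(\hat\sigma,D\hat v)\le\lambda(1-\lambda)(\sigma^\theta-\sigma^0)\cdot(Dv^\theta-Dv^0)\le C\lambda Q^2.$$
Where $Q\le\rho|V(\sigma^0)|$, this improves to $C\lambda^2\rho^2Q^2$. Indeed, by homogeneity we may take $|\sigma^0|=1$. Taylor's formula then gives $|D\hat v-\nabla F(\hat\sigma)|\le C\lambda Q^2$, and $\Gamma$ is bounded by a constant times the square of this quantity.

Let $\varepsilon=|V(\sigma^0)-V(X_J)|+|V(\sigma^\theta)-V(X_J')|$. By (21), $\mathbb E\|\varepsilon\|^2\preceq t_*$. Also $|V(X_J')-V(X_J)|^2\le CN_J$, so $\mathbb E\|Q\|^2\preceq\theta^2$.

Consider a pixel with $Q>\rho|V(\sigma^0)|$. Either $Q\le4\varepsilon$, or
$$|V(X_J')-V(X_J)|\ge\tfrac34Q\qquad\text{and}\qquad|V(X_J)|\le2Q/\rho.$$
In the second case, $Q^2\le CN_J$ and $N_J\ge c\rho^2|X_J|^r$. Lemma 5.2 thus gives
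$$\mathbb E\langle\Gamma(\hat\sigma,D\hat v)\rangle\preceq\lambda^2\rho^2\theta^2+\lambda t_*+\lambda\theta^{2+c_0}\le3\kappa^{2+\nu}.$$
By (9), $\mathbb E\|v^\kappa-\hat v\|^2\preceq\kappa^{2+\nu}$. Finally,
$$\hat v-v^0-\kappa\bar v=\lambda(v^\theta-\theta\bar v-v^0),$$
whose expected squared norm is $\preceq\lambda^2t_*=\kappa^{2+4\nu}$ by (21). □

The next theorem is stated in the original units of section 2. Put
$$\mathcal N=\frac{\alpha\eta^2}{4\pi L^2},\qquad S=\big(I+\alpha^{-1}h^2L^2D^TD\big)^{-1}.$$

**Theorem 5.1.** *Let $z=\eta\xi$ and $\ell_0>0$. As $L\to\infty$, uniformly in $n\ge\ell_0L$ and $\eta>0$,*

$$\mathbb E\|u_g-Sz\|^2=o(\mathcal N),\tag{24}$$
$$g\,\mathbb E\langle|Du_g|^s\rangle=(2+o(1))\,\mathcal N\log L.\tag{25}$$

**Proof.** We work in the units of section 4.1. There (25) reads $\mathbb E\langle|\sigma^\kappa|^r\rangle\to2\alpha$. Since $F_{t_j}(X_j)$ satisfies (22), we have $\mathbb EF_{t_*}(X_J)\to F_1(0)$. Hence $\mathbb E|X_J|^r\to2\alpha$, and (21) transfers this limit to $\sigma^0$. For the data $\kappa\zeta$, the pair $(v^0,\sigma^0)$ has gap $\frac12\kappa^2\|\zeta^<\|^2$. Thus (9) and (6) transfer the limit to $\sigma^\kappa$.

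To prove (24), we first show that $v^\kappa$ depends only weakly on $\zeta^>$. The solution map $y\mapsto v$ is differentiable almost everywhere, with a symmetric derivative $0\le T\le I$. Let $G=(I+D^TD)^{-1}$. For the data $y+\epsilon\varphi$, insert the competitor $\sigma+\epsilon DG\varphi$ in (10). Comparing second-order terms gives
$$T\le G^2+GD^T\nabla^2F(\sigma)DG.$$

Let $\|\cdot\|_{S^p}$ be the Schatten norm. For a multiplication operator $b$, a Fourier multiplier $m$ and $p\ge2$,
$$\|bm\|_{S^p}^p\le\langle|b|^p\rangle\sum_k|m(k)|^p.$$
This is the Kato–Seiler–Simon inequality [19]. On the grid, it follows by interpolation between $p=2$ and $p=\infty$.

Take $p=\min\{4,2r/(r-2)\}>2$, so that $|\nabla^2F(\sigma)|^{p/2}\le C(1+|\sigma|^r)$. Let $\Pi$ be the projection onto $|k|>K$. Since $0\le T\le I$,
$$\|\Pi T\Pi\|_{S^2}^2\le\|\Pi T\Pi\|_{S^{p/2}}^{p/2}\le C(1+\langle|\sigma|^r\rangle)\sum_{|k|>K}|k|^{-p}\le C\ell^2K^{2-p}(1+\langle|\sigma|^r\rangle).$$
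In the same way, $\|T\|_{S^2}^2\le C\ell^2(1+\langle|\sigma|^r\rangle)$. Moreover, $\|T\Pi\|_{S^2}^2\le\|T\|_{S^2}\|\Pi T\Pi\|_{S^2}$. The Gaussian Poincaré inequality in $\zeta^>$ now gives, for large $L$,
$$\mathbb E\big\|v^\kappa-\mathbb E[v^\kappa\mid\zeta^<]\big\|^2\le\kappa^2\ell^{-2}\,\mathbb E\|T\Pi\|_{S^2}^2\le C\kappa^2K^{1-p/2},$$
with $C$ independent of $K$.

The field $v^0$ is an odd function of $\zeta^>$, so $\mathbb E[v^0\mid\zeta^<]=0$. Proposition 5.1 therefore gives
$$\mathbb E\big\|\mathbb E[v^\kappa\mid\zeta^<]-\kappa\bar v\big\|^2=o(\kappa^2).$$
Finally, $\mathbb E\|(I+\alpha^{-1}D^TD)^{-1}\zeta^>\|^2\le CK^{-2}$. Letting first $L\to\infty$ and then $K\to\infty$ proves (24). □

## 6. Reconstruction error

We return to the units of section 2 and write
$$w=g^{1/s},\qquad\mathcal I=\int_{J_f}|f^+-f^-|^{3-2/s}\,\mathrm d\mathcal H^1.$$
The integral is finite for $f\in BV(\Omega)\cap L^\infty(\Omega)$, because $3-2/s>1$. In sections 6.1–6.3, $f$ and $\eta>0$ are fixed, and constants may depend on them.

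### 6.1. Contribution of the edges

**Lemma 6.1.** *Let $f\in BV\cap L^\infty$ and $\epsilon>0$. Suppose that $w\to0$ and $w/h\to\infty$. For large $n$, there are nonrandom $u_1,q_1$ and a set $\Sigma$ of pixels such that $\langle1_\Sigma\rangle\le C_\epsilon w$, $q_1=0$ outside $\Sigma$, and*
$$\mathcal G(u_1,q_1;f_h)+\big|\|u_1-f_h\|^2-\beta\mathcal Iw\big|+\big|g\langle|Du_1|^s\rangle-\tfrac r2\beta\mathcal Iw\big|\le\epsilon w.$$

**Proof.** Let $\epsilon_1>0$ be small.

*The profile.* Let $1_+$ be the indicator of $(0,\infty)$. Define $U$ on $\mathbb R$ by
$$U(0)=\tfrac12,\qquad U'=\big(\tfrac r2(U-1_+)^2\big)^{1/s},$$
and put $Q=(U')^{s-1}$. Then $Q'=U-1_+$, so $(U,Q)$ has zero gap for the one-dimensional problem with data $1_+$ and $g=1$. Changing variables gives
$$\int(U-1_+)^2=2\int_0^{1/2}y^2\big(\tfrac r2y^2\big)^{-1/s}\mathrm dy=\beta,\qquad\int|U'|^s=\tfrac r2\beta.$$

Truncate $U$ and $Q$ in height and mollify. This yields smooth functions, again called $U,Q$, for which $U-1_+$ and $Q$ have compact support. We can arrange that the gap and the two integrals change by at most $\epsilon_1$. For a jump $b\ne0$, put $\lambda=|b|^{1-2/s}$ and
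$$U^b(y)=bU(y/\lambda),\qquad Q^b(y)=b\lambda Q(y/\lambda).$$
This multiplies all three quantities by $|b|^{3-2/s}$.

*Decomposition of $f$.* The set $J_f$ is covered, up to an $\mathcal H^1$-null set, by countably many $C^1$ curves. The jump part $D^jf$ of the derivative has density $(f^+-f^-)$ times the normal [20]. Differentiation of measures and the Vitali–Besicovitch covering theorem give finitely many disjoint compact $C^1$ arcs and constants $0<|b_i|\le2\|f\|_\infty$ with the following properties.

- In suitable orthonormal coordinates, the $i$th arc is a graph $x_2=\gamma_i(x_1)$ with $|\gamma_i'|\le\epsilon_1$.
- The measure $D^jf$ differs from the measure with jump $b_i$ on the $i$th arc by at most $\epsilon_1$ in total variation.

In particular, $\sum_i|b_i|^{3-2/s}\times(\text{length of arc }i)=\mathcal I+O(\epsilon_1)$.

Extend the graphs slightly. Put $y_i=x_2-\gamma_i(x_1)$, and let $e_i$ be the direction of the $x_2$ axis for the $i$th arc. Choose smooth cut-offs $0\le\varphi_i\le1$ with disjoint supports, equal to one near the arcs. Take the supports so small that the added lengths of the graphs inside them, weighted by $|b_i|$, total at most $\epsilon_1$. Put
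$$f^a=\sum_ib_i\varphi_i1_+(y_i),\qquad f^b=f-f^a.$$
Then $\|f^b\|_\infty\le3\|f\|_\infty$ and $|D^jf^b|(\Omega)\le2\epsilon_1$.

*The part $f^a$.* Sample at the pixel centres the functions
$$u^a=\sum_i\varphi_iU^{b_i}(y_i/w),\qquad q_1=w^{1-s}\sum_i\varphi_iQ^{b_i}(y_i/w)\,e_i.$$
Let $\Sigma$ consist of strips of width $O(w)$ about the graphs, containing the transition layers and their neighbouring pixels. Since $h\ll w\ll1$, we have, uniformly on the $i$th strip,
$$wDu^a=\varphi_i(U^{b_i})'(y_i/w)\nabla y_i+o(1),\qquad-gD^Tq_1=\varphi_i(Q^{b_i})'(y_i/w)+o(1).$$
Outside $\Sigma$, we have $u^a-f_h^a=O(h)$ and $Du^a=O(1)$. This region contributes $O(h^2+g)=o(w)$. The pixels meeting a graph contribute $O(h)=o(w)$. The sums over the strips, divided by $w$, converge to integrals in the variables $(x_1,y_i/w)$. Hence the assertion holds for $u^a,q_1,f_h^a$, with $C\epsilon_1$ in place of $\epsilon$.

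*The part $f^b$.* For a bounded BV function $\varphi$ of one variable, $w^{-1}\int|\varphi(x+w)-\varphi(x)|^s\,\mathrm dx$ tends to the sum of the $s$th powers of the sizes of its jumps. It is also bounded by $(2\|\varphi\|_\infty)^{s-1}$ times the variation. Slicing [20] and dominated convergence therefore give, for $|y|\le1$,
$$\limsup_{w\to0}\frac1w\int_\Omega|f^b(x+wy)-f^b(x)|^s\,\mathrm dx\le C\epsilon_1.$$
The quotient is bounded uniformly in $y$ and $w$.

Let $u^b$ consist of the pixel averages of $f^b$ mollified at scale $w$. Jensen's inequality and the boundedness of $f^b$ give, for large $n$,
$$\|u^b-f_h^b\|^2+g\langle|Du^b|^s\rangle\le C\epsilon_1w.$$
By Hölder's inequality, the assertion holds for $u_1=u^a+u^b$, with $C\sqrt{\epsilon_1}$ in place of $\epsilon$. □

**Theorem 6.1.** *Let $1<s<2$, $\eta>0$ and $f\in BV(\Omega)\cap L^\infty(\Omega)$. If $g\to0$ and $n^sg\to\infty$, then*

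$$\mathbb E\,e(u_g)^2=\beta\mathcal I\,g^{1/s}+\frac{\alpha\eta^2}{4\pi L^2}+o\big(g^{1/s}+L^{-2}\big).\tag{26}$$

**Proof.** The assumptions give $w/h\to\infty$ and $L\to\infty$. Let $(u_2,q_2)$ be the solution and the flux for the data $\eta\xi$. This pair is stationary, and $\mathbb Eu_2=0$. We claim that

$$\mathbb E\|u_2\|^2=\mathcal N+o(\mathcal N+w),\qquad g\,\mathbb E\langle|Du_2|^s\rangle\to0.\tag{27}$$

It suffices to consider subsequences with $L/n\to0$ or $L/n\ge c>0$. In the first case, a Riemann sum gives
$$\mathbb E\|S\eta\xi\|^2\sim\frac{\eta^2}{4\pi^2L^2}\int_{\mathbb R^2}(1+|k|^2/\alpha)^{-2}\,\mathrm dk=\mathcal N,$$
and (27) follows from theorem 5.1. In the second case, apply theorem 5.1 at $L=cn$ and use the monotonicity of (10) in $g$. Both expectations in (27), as well as $\mathcal N$, are then $O(h^2\log n)=o(w)$.

Take $u_1,q_1,\Sigma$ from lemma 6.1, and consider the pair $(u_1+u_2,q_1+q_2)$ for the data $z$. Its residual in (8) equals that of $(u_1,q_1)$ for $f_h$. Outside $\Sigma$, (7) gives
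$$\Gamma(q_2,Du_1+Du_2)\le C|Du_1|^s=Cs\,\Gamma(q_1,Du_1).$$
On $\Sigma$, Young's inequality and $|q_2|^r=|Du_2|^s$ give
$$\Gamma(q_1+q_2,Du_1+Du_2)\le\Gamma(q_1,Du_1)+\epsilon\big(|q_1|^r+|Du_1|^s\big)+C_\epsilon|Du_2|^s.$$
Here $|q_1|^r\le C(\Gamma(q_1,Du_1)+|Du_1|^s)$. Stationarity and (27) imply $g\,\mathbb E\langle1_\Sigma|Du_2|^s\rangle=o(w)$. By (9), we conclude that

$$\tfrac12\mathbb E\|u_g-u_1-u_2\|^2\le\mathbb E\,\mathcal G(u_1+u_2,q_1+q_2;z)\le C\epsilon w+o(w).\tag{28}$$

Since $\mathbb Eu_2=0$,
$$\mathbb E\|u_1+u_2-f_h\|^2=\|u_1-f_h\|^2+\mathbb E\|u_2\|^2.$$
As $\epsilon$ is arbitrary, lemma 6.1 and (27) give (26). □

### 6.2. Choice of $g$

Assume that $\mathcal I>0$, and put
$$b_n=\frac{\beta\,\mathcal I\,\alpha^{1/r}\eta}{\sqrt{4\pi}\;n}\Big(\frac{s\log n}{4s-2}\Big)^{1/s-1/2}.$$
Notice that $r/(r+1)=s/(2s-1)$.

**Theorem 6.2.** *Let $1<s<2$, $\eta>0$, and $f\in BV\cap L^\infty$ with $\mathcal I>0$. As $n\to\infty$,*

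$$\inf_{g>0}\mathbb E\,e(u_g)^2\sim(r+1)\Big(\frac{b_n}r\Big)^{s/(2s-1)}\asymp n^{-s/(2s-1)}(\log n)^{(2-s)/(4s-2)}.\tag{29}$$

*A sequence of nonrandom parameters attains this asymptotic value if and only if*
$$\beta\mathcal I\,g^{1/s}\sim r\,(b_n/r)^{s/(2s-1)}.$$

**Proof.** We first show that $\mathbb E\,e(u_g)^2\to0$ forces $g\to0$ and $n^sg\to\infty$.

Suppose that $g\ge c>0$ along a subsequence. Then $\mathcal J(u_g)\le\mathcal J(0)$ bounds $\mathbb E\langle|Du_g|^s\rangle$. Thus $\mathbb Eu_g$ converges to $f$ with difference quotients bounded in $L^s$. This gives $f\in W^{1,s}$, contrary to $\mathcal I>0$.

Suppose instead that $n^sg\le C$ along a subsequence. The optimality condition gives $\|z-u_g\|\le C\|hDu_g\|^{s-1}$. The right-hand side tends to zero in mean square, because $\|hDf_h\|\to0$. This contradicts $\mathbb E\|z-f_h\|^2=\eta^2$.

We may therefore use (26). By (3), an error of at most $n^{-s/(2s-1)+o(1)}$ is attained exactly when $\log L\sim\frac s{4s-2}\log n$. In this range,
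$$\beta\mathcal Iw\sim b_n\mathcal N^{-1/r}.$$
The function $b_n\mathcal N^{-1/r}+\mathcal N$ has its unique minimum at $\mathcal N=(b_n/r)^{r/(r+1)}$. There the first term is $r$ times the second. Both assertions follow. □

### 6.3. The noise constraint

In the constrained formulation [3, 4], one minimizes $\langle|Du|^s\rangle$ subject to $\|u-z\|\le\eta$. When the constraint is active, the solution is $u_{\hat g}$, where $\|u_{\hat g}-z\|=\eta$. This rule is known to oversmooth for linear smoothing splines [21]. In the present problem its loss can be computed exactly.

**Theorem 6.3.** *Under the assumptions of theorem 6.2, $\hat g$ exists with probability tending to one, and*
$$\frac{e(u_{\hat g})^2}{\big(\frac{2s}{2s-1}\log n\big)^{(s-1)/(2s-1)}\,b_n^{\,s/(2s-1)}}\longrightarrow1\qquad\text{in probability}.$$

**Proof.** For large $n$, there is a unique $\bar g$ with $L\ge2$ such that $\beta\mathcal Iw=4\mathcal N\log L$. Denote this common value by $\bar e$. Again $\log L\sim\frac s{4s-2}\log n$, so $b_n\mathcal N^{-1/r}\sim4\mathcal N\log L$. It follows that $\bar e$ is asymptotic to the denominator in the theorem. Since $\mathcal N=o(\bar e)$, (27) and (28) give $e(u_{\bar g})^2/\bar e\to1$ in probability.

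Let $m(g)=\min\mathcal J-\frac12\eta^2\|\xi\|^2$. We claim that, for every fixed $c>0$,

$$\frac{m(c\bar g)}{\bar e}\longrightarrow\frac r2c^{1/s}-\frac1{2r}c^{1-r}\qquad\text{in probability}.\tag{30}$$

Take $g=c\bar g$. By (9) and (28), we may replace $\min\mathcal J$ by $\mathcal J(u_1+u_2)$, with an expected error $O(\epsilon w)$. The cross term $(u_1-f_h,u_2-\eta\xi)$ is $o(w)$ in mean. Moreover,
$$g\langle1_{\Sigma^c}|Du_1|^s\rangle\le s\epsilon w,\qquad g\,\mathbb E\langle1_\Sigma|Du_2|^s\rangle=o(w).$$
Hence the regularization terms of $u_1$ and $u_2$ add, up to an expected error $O(\epsilon^{1/s}w)$. With an error of this size, lemma 6.1 and the identity $1+r/s=r$ give
$$m(g)=\tfrac r2\beta\mathcal Iw-\mathcal E(\eta\xi).$$

By (10) and theorem 5.1,
$$\mathbb E\,\mathcal E(\eta\xi)\sim\frac2r\mathcal N\log L\sim\frac1{2r}c^{1-r}\bar e.$$
By the Poincaré inequality, the variance of $\mathcal E(\eta\xi)$ is at most $\eta^2h^2\mathbb E\|u_2\|^2=o(\bar e^2)$. This proves (30).

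The function $m$ is concave, with $m'(g)=\langle|Du_g|^s\rangle/s$. Hence the derivatives in $c$ in (30) also converge in probability. We have
$$\|u_g-z\|^2-\eta^2\|\xi\|^2=2\big(m(g)-gm'(g)\big).$$
Also, $\|\xi\|^2-1$ has mean zero and standard deviation $O(h)=o(\bar e)$. Therefore
$$\frac{\|u_{c\bar g}-z\|^2-\eta^2}{\bar e}\longrightarrow c^{1/s}-c^{1-r}\qquad\text{in probability}.$$
The residual $\|u_g-z\|$ is continuous and nondecreasing in $g$. Thus $\hat g$ exists with probability tending to one, and $\hat g/\bar g\to1$ in probability.

Finally, strong convexity gives
$$\|u_{\hat g}-u_{\bar g}\|^2\le(\hat g-\bar g)\big(m'(\bar g)-m'(\hat g)\big).$$
The right-hand side is $o(\bar e)$ in probability, which completes the proof. □

### 6.4. Mesh refinement at fixed noise intensity

When the grid is refined while the white-noise intensity is kept fixed, the pixel noise grows as $\eta=\eta_0n$. Theorem 5.1 then identifies the limit for every square-integrable image.

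**Corollary 6.1.** *Let $f\in L^2(\Omega)$, $a>0$, $\eta=\eta_0n$ with $\eta_0>0$, and*
$$g=(\alpha a)^{s-1}\Big(\frac{\eta_0^2}{4\pi}\log\big(\sqrt{\alpha a}\,n\big)\Big)^{1-s/2}.$$
*Then $\mathbb E\|u_g-(I+aD^TD)^{-1}z\|^2\to0$ as $n\to\infty$.*

**Proof.** Here $L=\sqrt{\alpha a}\,n$, and $\mathcal N$ is constant. For $f=0$, the assertion is (24). For general $f$, the law of $z$ has a density with respect to the law of $\eta\xi$. Its second moment is $\exp(\|f_h\|^2/\eta_0^2)$, which is bounded. Hence the convergence holds in probability. The map $z\mapsto u_g-Sz$ is $2$-Lipschitz, so comparison with the case $f=0$ gives uniform integrability. □

In this limit, the formulation reduces to quadratic smoothing and does not preserve edges. A loss of edge preservation under refinement was found by Lassas and Siltanen [22] for the posterior mean with a one-dimensional total variation prior. Corollary 6.1 concerns the minimizer itself.

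### 6.5. Comparison of the formulations

Theorem 6.2 orders the formulations with $1<s<2$ on every bounded BV image that has jumps. The exponent $s/(2s-1)$ decreases with $s$. Hence, of two fixed values of $s$, each with its best parameter, the smaller one gives the smaller error on all sufficiently fine grids.

At the best parameter, the edges account for the fraction $s/(2s-1)>2/3$ of the squared error. Up to logarithms, the best parameter is of order $n^{-s^2/(2s-1)}$, which decreases with $s$. These are two-dimensional counterparts of the observations in [5]. Theorem 6.3 accounts for the conflict noted there: the multiplier of the noise constraint does not give the best parameter, even in order of magnitude.

The results are asymptotic, and the estimates of section 5 gain only a small power of $\log L$. Their accuracy on grids of practical size is not established here. The constants are not uniform as $s\to1$. Nothing is claimed for the BV formulation, for its two smoothed versions in [5], or for other boundary conditions and noise distributions.
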